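\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\hW}{\hat W}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Universal Strategy for Robust Utility Maximization\\ with L\'evy Processes}
\author{Claude}
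\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider portfolio choice when drift, volatility and jump characteristics may vary adaptively within a set of L\'evy triplets. We assume that this set is convex and compact with bounded jumps, that the portfolio proportions lie in a compact convex set that stays away from bankruptcy, and that a mild no-arbitrage bound holds. We construct a single strategy, depending only on the portfolio constraint, which reaches the robust value of every increasing concave utility function at every large horizon $T$ once its initial capital is multiplied by $\exp(CT^{2/3}\log T)$. The constant $C$ depends only on the dimension and the bounds in the assumptions. To the same accuracy, we compute the value from the robust growth rates of isoelastic investors, through a Hamilton--Jacobi equation that may be nonconvex. If relative risk aversion is at least one, a L\'evy model remains a worst case to this accuracy. For general utilities and initial capitals this fails, and even the best constant proportion chosen with hindsight can require exponentially more capital.
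\end{abstract}

\section{Introduction}

This paper is concerned with the value
\begin{equation}\label{eq:value}
  u_T(x)=\sup_{\pi}\inf_{P\in\fP}E^P[U(xW^\pi_T)],
\end{equation}
where $xW^\pi$ is the wealth generated from the capital $x$ by the strategy $\pi$, and $\fP$ consists of all semimartingale models whose differential characteristics stay in a given set $\Theta$ of L\'evy triplets. Neufeld and Nutz \cite{NN18} solved~\eqref{eq:value} for logarithmic and power utility. For each exponent $p$, a constant proportion is optimal, a L\'evy law is a worst case when $\Theta$ is compact, and the certainty equivalent grows at a rate $G(p)$ given by a static saddle point problem. To use this solution, the investor must have an isoelastic utility and must know both its exponent and the set $\Theta$. We ask what can be done without any of the three. We work with bounded jumps, a convex compact $\Theta$, a compact constraint on the proportions and a mild no-arbitrage bound (Assumption~\ref{as}).

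Our first main result is that one explicit strategy is nearly optimal for all such problems at once. It keeps half of the initial capital in cash and invests the rest in Cover's universal portfolio \cite{Cover}, which is restarted at the times $j^{3/2}$, $j\in\mathbb N$. If its initial capital is multiplied by $\exp(CT^{2/3}\log T)$, its worst-case expected utility is at least $u_T(x)$, for every increasing concave $U$, every $x$ and every large $T$; cf.\ Theorem~\ref{th:univ}. Thus, ignorance of the utility function, the uncertainty set and the horizon costs a rate of return of order at most $T^{-1/3}\log T$. No regularity or asymptotic behavior is required of $U$, and the bound is uniform in~$U$.

The second result computes the value to the same accuracy. The market enters only through the function $G$. Its values on $[0,1]$ determine the gains through the equation $v_t=v_\xi\,G(v_\xi)$ in the logarithm $\xi$ of wealth, and its values on $(-\infty,0]$ determine the losses through a Legendre transform; cf.\ Theorem~\ref{th:value}. The power utility solutions of \cite{NN18} with $p\in(0,1)$ are the plane waves of this equation.

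The third result examines the two other features of the isoelastic solution; cf.\ Theorem~\ref{th:levy}. A L\'evy law remains nearly worst if relative risk aversion is at least one. In general, both features are lost at an exponential scale. We give a model with one stock and no jumps in which, for suitable utilities and initial capitals, time-varying coefficients are exponentially more harmful than constant ones, and the best constant proportion in hindsight is exponentially worse than the robust optimum. In particular, Theorem~\ref{th:univ} is false for Cover's portfolio without restarts, and it cannot be obtained by applying a result for i.i.d.\ markets to a worst-case L\'evy law.

The proofs rest on three arguments. For the gains, we compare three evolutions: the value against an adversary who reacts to the investor's wealth, the Hamilton--Jacobi flow, and the value of the restarted portfolio. On power functions, these can be compared through the saddle points of \cite{NN18}. A doubling of variables extends the comparison to all positive concave functions, with a penalty chosen so that the errors can be paid for with initial capital (Lemma~\ref{le:scheme}). The losses are controlled by an exponential change of measure. Finally, the two estimates call for different worst cases, and we show that a single model in $\fP$ achieves both (Lemma~\ref{le:upper}).

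For general utility functions under nondominated uncertainty, the literature has concentrated on duality and existence, mostly for continuous prices; see \cite{BKN,CN,DK}. Explicit solutions with jumps concern power, logarithmic or exponential utility \cite{LM,NN18}, and \cite{Knispel} treats long-run robust power utility in a factor model. Measuring suboptimality by initial capital goes back to Merton and Samuelson \cite{MS}, who used it to show that the growth-optimal portfolio is a poor substitute for the optimal portfolios of other investors, even in the long run. Turnpike theorems \cite{GKRX,GMX} compare an isoelastic portfolio with the optimum for one asymptotically isoelastic utility in one known model. Universal portfolios \cite{Cover,CSW,Jam}, including versions that switch between strategies \cite{Singer}, are usually compared with a restricted class of strategies in terms of pathwise growth. Here the comparison is with all strategies and in terms of all concave utilities.

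We use several ideas from other sources. The pathwise bound for Cover's portfolio follows Blum and Kalai \cite{BK}. The doubling argument is a variant of the error analysis for monotone schemes in \cite{CL84,Soug}. The link between power utility and large deviations of wealth is known from \cite{HNS,Pham}, and the control of an adaptive adversary by a least favorable pair is familiar in hypothesis testing \cite{BHLP}. That a one-parameter family of moments can govern all preferences in a large-sample limit appears, for i.i.d.\ statistical experiments, in \cite{MPST}.

Section~\ref{se:problem} describes the model and states the results. Section~\ref{se:local} studies the function $G$ and the associated equation. Section~\ref{se:pos} proves the main estimates and settles the case of positive utility functions, Section~\ref{se:gen} treats general utility functions, and Section~\ref{se:ex} contains the counterexamples.

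\section{The Optimization Problem}\label{se:problem}

\subsection{Setup for Model Uncertainty}

Let $X$ be the canonical process on the space of c\`adl\`ag paths in $\R^d$ starting at the origin, and let $(\cF_t)$ be its raw filtration. The process $X$ describes the returns of $d$ discounted stocks. Given a nonempty set $\Theta$ of L\'evy triplets $\theta=(b,c,F)$, we write $\fP$ for the set of laws $P$ under which $X$ is a semimartingale with absolutely continuous characteristics whose densities $\theta^P_t$ belong to $\Theta$, $P\otimes dt$-a.e. The L\'evy law with triplet $\theta$ is $P^\theta$, with expectation $E^\theta$.

We fix a compact convex set $\sC\subseteq\R^d$ with $0\in\sC$. The set $\cA$ of strategies consists of all predictable $\sC$-valued processes. For $\pi\in\cA$, let $W^\pi=\mathcal E(\int\pi\,dX)$ and $Y^\pi=\log W^\pi$. Points $y\in\sC$ are identified with constant strategies.

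For $p\in\R$, $\theta\in\Theta$ and $y\in\sC$, set
\[
 g^\theta_p(y)=y^\top b+\frac{p-1}{2}\,y^\top cy+\int\Big[\frac{(1+y^\top z)^p-1}{p}-y^\top z\Big]F(dz),
\]
where the fraction under the integral is $\log(1+y^\top z)$ for $p=0$. For $p\le1$, let
\[
 G(p)=\sup_{y\in\sC}\inf_{\theta\in\Theta}g^\theta_p(y),\qquad H(p)=p\,G(p).
\]
These quantities are finite under part~(i) of the following standing assumption.

\begin{assumption}\label{as}
There is a constant $M\ge2$ such that:
\begin{enumerate}
\item We have $|y|\le M$ on $\sC$. Each $(b,c,F)\in\Theta$ satisfies $|b|+\tr c+\int|z|^2F(dz)\le M$, and $F$ is concentrated on
\[
 \{z:\ |z|\le M,\ 1+y^\top z\ge 1/M\text{ for all }y\in\sC\}.
\]
The truncation function is continuous and equals the identity on $\{|z|\le M\}$.
\item The set $\Theta$ is convex, and it is compact when $\theta$ is identified with the law of $X_1$ under $P^\theta$, in the topology of weak convergence.
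\item We have $|p|\,G(p)\le M$ for all $p<0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition~(iii) holds for some $M$ as soon as \emph{one} triplet in $\Theta$ has an invertible diffusion matrix, because then $G(p)\le b^\top c^{-1}b/(2(1-p))$ for $p<1$. More generally, it suffices that the cumulant function $\Psi(a)=\log E^\theta[e^{a^\top X_1}]$ is bounded from below for one $\theta\in\Theta$, since $p\,g^\theta_p(y)\ge\Psi(py)$ for $p<0$. No ellipticity is required of the other triplets.
\end{remark}

\subsection{Utility and the Universal Strategy}

A \emph{utility function} is any strictly increasing concave function $U:(0,\infty)\to\R$. Its value function $u_T$ is defined by~\eqref{eq:value}, with $\pi$ ranging over $\cA$. For $U(w)=w^p/p$ with $0\neq p<1$ and for $U=\log$ (the case $p=0$), we know from \cite[Theorem~2.4]{NN18} that $u_T(x)=U(xe^{TG(p)})$.

By \cite[Theorem~2.5]{NN14}, there is a predictable version of $\langle X^c\rangle$ that is valid under all $P\in\fP$. Therefore,
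\begin{equation}\label{eq:Yy}
 Y^y_t=y^\top X_t-\tfrac12y^\top\langle X^c\rangle_ty+\sum_{s\le t}\big[\log(1+y^\top\Delta X_s)-y^\top\Delta X_s\big]
\end{equation}
defines the wealth of the constant strategies without reference to a model.

\begin{definition}\label{de:univ}
Let $\mu$ be the uniform distribution on $\sC$ (within its affine hull) and $t_j=j^{3/2}$. Set $V_0=1$ and, for $t\in(t_{j-1},t_j]$,
\[
 V_t=V_{t_{j-1}}\int\frac{W^y_t}{W^y_{t_{j-1}}}\,\mu(dy),\qquad
 \hat\pi_t=\frac{V_{t_{j-1}}}{1+V_{t-}}\int y\,\frac{W^y_{t-}}{W^y_{t_{j-1}}}\,\mu(dy),
\]
with $\hat\pi=0$ on the polar set where these expressions are not defined.
\end{definition}

The proportion $\hat\pi_t$ is a convex combination of points of $\sC$, so that $\hat\pi\in\cA$. By the stochastic Fubini theorem, its wealth process is $\hW:=W^{\hat\pi}=(1+V)/2$. The strategy $\hat\pi$ depends on $\sC$ alone.

\subsection{Main Results}

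Assumption~\ref{as} is in force throughout. In the three theorems below,
\[
 \lambda_T=\exp\big(C_*T^{2/3}\log T\big),
\]
and the assertion is that $C_*$ and $T_0$ can be chosen to depend only on $d$ and~$M$.

\begin{theorem}[Universal Strategy]\label{th:univ}
For all $T\ge T_0$, all $x>0$ and all utility functions $U$,
\[
 \inf_{P\in\fP}E^P\big[U(\lambda_Tx\hW_T)\big]\ \ge\ \sup_{\pi\in\cA}\inf_{P\in\fP}E^P\big[U(xW^\pi_T)\big].
\]
\end{theorem}

To describe the value, let $\cV$ be the set of nondecreasing $1$-Lipschitz functions on $\R$. For $v_0\in\cV$, we denote by $v$ the Lipschitz viscosity solution of
\begin{equation}\label{eq:HJ}
 v_t=H(v_\xi),\qquad v(0,\cdot)=v_0 .
\end{equation}
In this equation, $H$ is restricted to $[0,1]$ and extended by constants outside. We also define
\[
 I(r)=\sup_{p\le0}\,\{pr-H(p)\},\qquad 0\le r\le G(0).
\]
This function is convex, continuous and nonincreasing, with $I(0)\le M$ and $I(G(0))=0$, because $G$ is nonnegative and nondecreasing (Lemma~\ref{le:G}).

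Fix $U$, $T$ and a target level $K>0$. Let $U_K$ be the least concave majorant of $(U-U(K))^+$ on $(0,\infty)$, and let $v$ solve~\eqref{eq:HJ} with $v_0(\xi)=\log U_K(e^\xi)$. The \emph{gain} and the \emph{loss} at the initial capital $e^\xi$ are
\[
 \Gamma(\xi)=e^{v(T,\xi)},\qquad
 \Lambda(\xi)=\max_{0\le r\le G(0)}e^{-TI(r)}\big(U(K)-U(e^{\xi+rT})\big)^+ .
\]
We shall see that $v_0\in\cV$ and that $\Gamma(\xi)=\Lambda(\xi)$ has a unique solution $\xi^*$. The next theorem states that $x^*=e^{\xi^*}$ is, up to the factor $\lambda_T$, the capital needed to reach the certainty equivalent~$K$.

\begin{theorem}[Value Function]\label{th:value}
Let $T\ge T_0$ and let $U$ be a utility function.
\begin{enumerate}
\item For every $K>0$,
\[
 u_T(x^*/\lambda_T)\le U(K)\le\inf_{P\in\fP}E^P\big[U(\lambda_Tx^*\hW_T)\big]\le u_T(\lambda_Tx^*).
\]
\item If $U>0$ and $v$ solves~\eqref{eq:HJ} with $v_0(\xi)=\log U(e^\xi)$, then
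\[
 |\log u_T(x)-v(T,\log x)|\le\log\lambda_T\quad\text{for all }x>0.
\]
\end{enumerate}
\end{theorem}

Our last result concerns L\'evy models and constant strategies. For smooth $U$, the condition in its first part means that $-wU''(w)/U'(w)\ge1$.

\begin{theorem}[L\'evy Models and Constant Strategies]\label{th:levy}\ 
\begin{enumerate}
\item If $U$ is a utility function such that $\xi\mapsto U(e^\xi)$ is concave, then for all $T\ge T_0$ and $x>0$,
\[
 u_T(x)\le\inf_{\theta\in\Theta}\sup_{\pi\in\cA}E^\theta[U(xW^\pi_T)]\le u_T(\lambda_Tx).
\]
\item Let $d=1$, $\sC=[0,1]$, $\Theta=\{(3+3s,\,18s,\,0):0\le s\le1\}$ and $x=e^{-4T}$. For $U(w)=w+\sqrt w$ and all large $T$, the constant strategy $y=1$ satisfies
\[
 \inf_{\theta\in\Theta}E^\theta[U(xW^{1}_T)]>u_T(e^{T/20}x).
\]
\item In the setting of~(ii), for $U(w)=\min(w,\sqrt w)$ and all large $T$,
\[
 \inf_{P\in\fP}E^P\Big[U\Big(e^{T/200}\,x\max_{y\in\sC}W^y_T\Big)\Big]<u_T(x).
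\]
\end{enumerate}
\end{theorem}

By~(iii), no buy-and-hold mixture of constant strategies satisfies Theorem~\ref{th:univ} with a factor $e^{o(T)}$, even if the mixture may depend on $U$, $\Theta$, $x$ and $T$.

\begin{remark}
We do not know whether the exponent $2/3$ is optimal, and our proofs do not cover unbounded jumps. The counterexamples use an initial capital that depends on $T$; they concern the uniform statements above, not the limit $T\to\infty$ for a fixed pair $(U,x)$.
\end{remark}

\section{The Local Analysis}\label{se:local}

From now on, $C$ denotes a constant that depends only on $d$ and $M$ and may change from line to line. We assume $T\ge T_0$, enlarging $T_0$ finitely many times, and we set
\[
 \ell=T^{2/3}.
\]
Let $\psi^\theta(p,y)=p\,g^\theta_p(y)$, which is the cumulant function of $Y^y_1$ under $P^\theta$. Its first two derivatives in $p$ are
\begin{align*}
 m^\theta(p,y)&=y^\top b+(p-\tfrac12)\,y^\top cy+\int\big[(1+y^\top z)^p\log(1+y^\top z)-y^\top z\big]F(dz),\\
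 \sigma^\theta(p,y)^2&=y^\top cy+\int(1+y^\top z)^p\log^2(1+y^\top z)\,F(dz).
\end{align*}

\begin{lemma}\label{le:G}\ 
\begin{enumerate}
\item The function $G$ is nondecreasing, $0\le G\le M^2$, and $G$ has a Lipschitz constant $C_1\ge1$ on $[-1,1]$ that depends only on $M$.
\item For each $p\le1$, the function $g_p^\theta(y)$ has a saddle point $(\theta_p,y_p)$; that is, $g_p^{\theta_p}(y)\le G(p)\le g_p^\theta(y_p)$ for all $\theta\in\Theta$ and $y\in\sC$.
\item Let $0<r<G(0)$ or $r=G(0)$. There are $p\le0$ and a saddle point $(\theta,y)$ of $g_p$ with $m^\theta(p,y)=r$ and $\sigma^\theta(p,y)\le C$. If $r=G(0)$, we may take $p=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g_p^\theta(y)=\int_0^1m^\theta(sp,y)\,ds$, and $\sigma^2$ is nonnegative and bounded for $|p|\le1$. Moreover, $g^\theta_p(0)=0$ and $g^\theta_1(y)=y^\top b$.

(ii) Let $\tilde c=c+\int zz^\top F(dz)$. Then $m$ is the sum of $y^\top b+(p-\frac12)y^\top\tilde cy$ and the $F$-integral of a continuous function of order $|z|^3$. By the criterion for weak convergence of infinitely divisible laws \cite[Theorem~VII.2.9]{JS}, $m$ is continuous in $\theta$. It is also locally Lipschitz in $(p,y)$, uniformly in $\theta$. Hence $m$ and $g$ are jointly continuous. As $g_p$ is affine in $\theta$ and concave in $y$, the minimax theorem \cite{Sion} applies, as in \cite[Proposition~3.4]{NN18}.

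(iii) With $a(z)=p\log(1+y^\top z)$, we have
\begin{equation}\label{eq:ent}
 p\,m-\psi=\tfrac12p^2\,y^\top cy+\int(ae^a-e^a+1)\,dF\ge0 .
\end{equation}
At a saddle point of $g_p$, this gives $m\le G(p)\le M/|p|$ if $p<0$, whereas $m=G(0)$ if $p=0$. The case $r=G(0)$ is now clear. Let $0<r<G(0)$ and $\bar p>M/r$. The set of all $(p,\theta,y)$ such that $p\in[-\bar p,0]$ and $(\theta,y)$ is a saddle point of $g_p$ is compact. Its sections over $p$ are nonempty and convex, so the set is connected. Thus $m$ takes the value $r$ on it. At such a point, $pm\le0$ and $-\psi=|p|G(p)\le M$, so~\eqref{eq:ent} is at most $M$. The bound on $\sigma$ follows from $\log^2(1+y^\top z)\le C|z|^2$ and $e^a\le e^2+(ae^a-e^a+1)$.
\end{proof}

For $P\in\fP$, $\pi\in\cA$ and $q\in\R$, It\^o's formula shows that
\begin{equation}\label{eq:mart}
 (W^\pi_t)^q\exp\Big(-\int_0^t\psi^{\theta^P_s}(q,\pi_s)\,ds\Big)
\end{equation}
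is a positive local martingale; compare \cite[Lemma~5.1]{NN18}. As $\psi(q,\cdot)$ and $\psi(2q,\cdot)$ are bounded, its square is dominated on bounded intervals by a multiple of the same process with $2q$ in place of $q$. Hence it is a true martingale. For $s\le t$, we deduce that
\begin{align}
 E^P\big[e^{p(Y^{y_p}_t-Y^{y_p}_s)}\,\big|\,\cF_s\big]&\ge e^{(t-s)H(p)},&& 0\le p\le1,\label{eq:sub}\\
 E^P\big[e^{pY^{y_p}_t}\big]&\le e^{tH(p)},&& p\le0,\label{eq:neg}\\
 E^P\big[e^{2|Y^\pi_t-Y^\pi_s|}\,\big|\,\cF_s\big]&\le 2e^{C(t-s)}.\label{eq:mom}
\end{align}
Moreover, on any event in $\cF_s$ where $\theta^P=\theta_p$ throughout $(s,t]$,
\begin{equation}\label{eq:super}
 E^P\big[e^{p(Y^\pi_t-Y^\pi_s)}\,\big|\,\cF_s\big]\le e^{(t-s)H(p)},\qquad 0\le p\le1 .
\end{equation}

The next lemma provides a L\'evy model in which no strategy can avoid a given shortfall. It is important that the wealth also stays below the line of optimal logarithmic growth, up to a margin.

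\begin{lemma}\label{le:down}
For each $r\in[0,G(0)]$ there is $\theta\in\Theta$ such that for all $\pi\in\cA$,
\[
 P^\theta\big[\,Y^\pi_t\le G(0)t+2\ell\ \text{ for all }t\le T,\ \ Y^\pi_T\le rT+3\ell\,\big]\ge\tfrac12e^{-TI(r)} .
\]
\end{lemma}

\begin{proof}
Choose $(p,\theta,y)$ by Lemma~\ref{le:G}(iii) for $r'=\min(r+\ell/T,\,G(0))$, and define $Q$ on $\cF_T$ by $dQ/dP^\theta=\exp(pY^y_T-TH(p))$. Under $Q$, the process $Y^y$ is a L\'evy process with mean $r't$ and variance at most $Ct$. By It\^o's formula, the relative drift rate of $W^\pi(W^y)^{p-1}$ under $P^\theta$ is
\[
 \psi^\theta(p,y)+(\pi_t-y)^\top\nabla g^\theta_p(y).
\]
This is at most $H(p)$ because $y$ maximizes $g^\theta_p$ on $\sC$. Thus $W^\pi/W^y$ is a $Q$-supermartingale. By the maximal inequalities, the event
\[
 D=\{|Y^y_t-r't|\le\ell\text{ and }Y^\pi_t-Y^y_t\le\ell\text{ for all }t\le T\}
\]
satisfies $Q(D)\ge1-CT/\ell^2-e^{-\ell}\ge1/2$, and it is contained in the event of the lemma. If $r'=G(0)$, then $p=0$ and $Q=P^\theta$, and we are done. Otherwise, $Y^y_T\ge rT$ on $D$. As $p\le0$, it follows that $dP^\theta/dQ\ge e^{T(H(p)-pr)}\ge e^{-TI(r)}$ on $D$.
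\end{proof}

We turn to~\eqref{eq:HJ}, whose Hamiltonian is Lipschitz by Lemma~\ref{le:G}. We use the following standard facts \cite{CL83,Ishii}. Each Lipschitz initial condition has a unique Lipschitz viscosity solution. A Lipschitz subsolution lies below a Lipschitz supersolution on $[0,t]\times\R$, or on a region $\{(s,\xi):0\le s\le t,\ \xi\le a-\gamma s\}$, if it does so on the initial and lateral boundary. If two initial conditions are ordered on $[\xi-t\operatorname{Lip}(H),\,\xi+t\operatorname{Lip}(H)]$, the solutions are ordered at $(t,\xi)$. In particular, the solution operators $S(t)v_0=v(t,\cdot)$ form a monotone semigroup that commutes with translations and with the addition of constants, and therefore preserves $\cV$.

\begin{lemma}\label{le:HJ}
Let $v_0\in\cV$ and set $\eta=T^{1/3}/(4C_1)$.
\begin{enumerate}
\item For each $\xi$, the function $t\mapsto v(t,\xi-G(0)t)$ is nondecreasing.
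\item If $v_0$ has slope one on $(-\infty,k]$, then $v(T,\xi+\ell)\ge v(T,\xi)+\eta$ whenever $\xi+\ell\le k-G(0)T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $H(p)\ge G(0)p$ on $[0,1]$. Hence $w(\xi+G(0)t)$ is a subsolution for any $w\in\cV$, and so $S(t)w(\xi)\ge w(\xi+G(0)t)$. The claim follows from the semigroup property.

(ii) Let $k_s=k-G(0)s$ and $q=\ell/(2C_1T)\in(0,1]$. Fix $t\le T$ and consider the solution
\[
 w(s,\xi)=v(t,k_t)+q(\xi-k)+sH(q)
\]
on the region $\{s\le t,\ \xi\le k_s\}$. By~(i) and the assumption on $v_0$, we have $v\le w$ for $s=0$. On the lateral boundary, $w(s,k_s)\ge v(t,k_t)\ge v(s,k_s)$. Thus $v\le w$ in the region, and
\[
 v(t,k_t-\ell)\le v(t,k_t)-q\ell+tq\,(G(q)-G(0))\le v(t,k_t)-\eta .
\]
As $t\le T$ was arbitrary, the solutions $v(s,\xi)+\eta$ and $v(s,\xi+\ell)$ are ordered on the lateral boundary of $\{s\le T,\ \xi\le k_s-\ell\}$. They are also ordered for $s=0$, since $\eta\le\ell$. A second comparison yields the claim.
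\end{proof}

\section{Proofs for Positive Utility}\label{se:pos}

Let $n=\lceil T^{2/3}\rceil$ and $\eps=1/n$. We redefine the last restart time as $t_n=T$; this does not affect $\hW_T$. The blocks $(t_{j-1},t_j]$, $j\le n$, have lengths $L_j\le2T^{1/3}$. Set
\[
 Z_j=\max_{y\in\sC}\,(Y^y_{t_j}-Y^y_{t_{j-1}}),\qquad N_j=\max_{y\in\sC}|Y^y_{t_j}-Y^y_{t_{j-1}}|,\qquad \zeta=\sum_{j\le n}Z_j,\qquad N=\sum_{j\le n}N_j .
\]
Then $0\le Z_j\le N_j$, and $\zeta\ge Y^y_T$ for all $y\in\sC$. By~\eqref{eq:Yy}, $N_j$ is at most $C$ times the norm of the increment of $(X,\tr[X])$ over the $j$th block. This process has bounded jumps and bounded differential characteristics, so that
\begin{equation}\label{eq:N}
 E^P[e^{2N_j}\,|\,\cF_{t_{j-1}}]\le Ce^{CL_j}\quad\text{and hence}\quad E^P[e^{2N}]\le e^{CT},\qquad P\in\fP .
\end{equation}
In view of~\eqref{eq:mom} and~\eqref{eq:N}, we can fix $R=CT^{1/3}$ such that $R\ge L_j\operatorname{Lip}(H)$ for all $j$ and
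\begin{equation}\label{eq:tail}
 E^P\big[e^{|D|}\mathbf 1_{\{|D|>R\}}\,\big|\,\cF_{t_{j-1}}\big]\le\eps/2
\end{equation}
for all $P\in\fP$, both for $D=Z_j$ and for $D=Y^\pi_{t_j}-Y^\pi_{t_{j-1}}$, $\pi\in\cA$.

\begin{lemma}\label{le:cover}
There are an event $B$ and a number $1\le\rho\le CT^{2/3}\log T$ such that for all $P\in\fP$,
\[
 E^P[e^N\mathbf 1_B]\le\tfrac12e^{-MT}\qquad\text{and}\qquad\log\hW_T\ge\zeta-\rho\quad P\text{-a.s.\ on }B^c .
\]
\end{lemma}

\begin{proof}
Let $y^*$ attain the maximum $Z_j$. The increment of $Y^y$ is concave in $y$, so it is at least $Z_j-2N_j/T$ on the set $(1-1/T)y^*+\sC/T\subseteq\sC$. This set has $\mu$-measure at least $T^{-d}$. Multiplying over the blocks gives $\log V_T\ge\zeta-nd\log T-2N/T$. By~\eqref{eq:N}, we can take $B=\{N>CT\}$ with $C$ large enough.
\end{proof}

We call a map $S:\cV\to\cV$ an \emph{upper scheme} for the $j$th block if, for all $w\in\cV$, $\xi,a\in\R$ and $p\in[0,1]$,
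\[
 w(\xi+z)\le a+pz\ \text{ for }|z|\le R\quad\Longrightarrow\quad Sw(\xi)\le a+L_jH(p)+\eps .
\]
We call it a \emph{lower scheme} if
\[
 w(\xi+z)\ge a+pz\ \text{ for }|z|\le R\quad\Longrightarrow\quad Sw(\xi)\ge a+L_jH(p)-\eps .
\]
By the finite speed of propagation, $S(L_j)$ is both.

\begin{lemma}\label{le:scheme}
Let $S^+_j$ be upper and $S_j^-$ lower schemes for the blocks $j=1,\dots,n$. Set $\delta=4R^2/\ell$ and $\Delta_0=n\delta+\ell\log\ell$. Then for $v_0\in\cV$, $0\le j\le n$ and $\xi\in\R$,
\[
 S^+_{j+1}\cdots S^+_nv_0(\xi)\le S^-_{j+1}\cdots S^-_nv_0(\xi+\Delta_0)+3 .
\]
\end{lemma}

\begin{proof}
Let $\chi(s)=\ell\log(1+e^{s/\ell})$. With $p=\chi'(s)\in(0,1)$, we have
\[
 \chi(s+z)-\chi(s)=\ell\log\big(1+p(e^{z/\ell}-1)\big)\le p\ell\,(e^{z/\ell}-1).
\]
If $|z|\le2R\le\ell/2$, then $\log(1+z/\ell)\ge z/\ell-z^2/\ell^2\ge(z-\delta)/\ell$. Therefore,
\begin{equation}\label{eq:chi}
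 \chi(s+z-\delta)\le\chi(s)+\chi'(s)z,\qquad |z|\le2R .
\end{equation}
Write $w_j^\pm=S^\pm_{j+1}\cdots S^\pm_nv_0$. We show by backward induction that
\begin{equation}\label{eq:ind}
 w_j^+(\xi)\le w_j^-\big(\xi'+(n-j)\delta\big)+\chi(\xi-\xi')+2(n-j)\eps\quad\text{for all }\xi,\xi'\in\R .
\end{equation}
For $j=n$, this holds because $v_0(\xi)-v_0(\xi')\le(\xi-\xi')^+\le\chi(\xi-\xi')$. Suppose it holds for some $j\ge1$. Fix $\xi,\xi'$ and set $p=\chi'(\xi-\xi')$ and $\xi''=\xi'+(n-j+1)\delta$. For $|z|,|z'|\le R$, apply~\eqref{eq:ind} at the pair $(\xi+z,\ \xi'+\delta+z')$ and use~\eqref{eq:chi} to obtain
\[
 w^+_j(\xi+z)-pz-\chi(\xi-\xi')-2(n-j)\eps\le w_j^-(\xi''+z')-pz' .
\]
Let $a$ be the minimum of the right-hand side over $|z'|\le R$. By the definition of the schemes,
\begin{align*}
 w_{j-1}^+(\xi)&\le a+\chi(\xi-\xi')+2(n-j)\eps+L_jH(p)+\eps,\\
 w^-_{j-1}(\xi'')&\ge a+L_jH(p)-\eps,
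\end{align*}
which is~\eqref{eq:ind} for $j-1$. Finally, take $\xi'=\xi+\ell\log\ell$ and note that $\chi(-\ell\log\ell)\le1$.
\end{proof}

We now fix
\[
 \Delta=\Delta_0+\rho+R+3\ell\le CT^{2/3}\log T .
\]
The next lemma bounds the gains and the losses of the universal strategy.

\begin{lemma}\label{le:lower}
Let $P\in\fP$, $v_0\in\cV$, $\xi\in\R$ and $r\in[0,G(0)]$. The random variable $\hat Y=\Delta+\log\hW_T$ is nonnegative and satisfies
\[
 E^P\big[e^{v_0(\xi+\hat Y)}\big]\ge e^{v(T,\xi)-4},\qquad P[\hat Y\le rT]\le2e^{-TI(r)} .
\]
\end{lemma}

\begin{proof}
We have $\hat Y\ge0$ since $\hW\ge1/2$. By~\eqref{eq:neg} and $\zeta\ge Y_T^{y_p}$, we have $P[\zeta\le rT]\le e^{T(H(p)-pr)}$ for all $p\le0$. Moreover, $\hat Y\ge\zeta$ on $B^c$ and $P(B)\le e^{-MT}\le e^{-TI(r)}$. This proves the second inequality.

For the first, let $\cN_j$ be the set of probability measures $\nu$ on $\R$ such that
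\[
 \int e^{pz}\nu(dz)\ge e^{L_jH(p)}\ \text{ for all }p\in[0,1],\qquad\int_{|z|>R}e^{|z|}\nu(dz)\le\eps/2 .
\]
By~\eqref{eq:sub} for rational $p$, continuity in $p$ and~\eqref{eq:tail}, the conditional law of $Z_j$ given $\cF_{t_{j-1}}$ is a.s.\ in $\cN_j$. Define
\[
 S_j^-w(\xi)=\inf_{\nu\in\cN_j}\log\int e^{w(\xi+z)}\nu(dz).
\]
This operator maps $\cV$ into $\cV$. If $w(\xi+z)\ge a+pz$ for $|z|\le R$, the integral is at least $e^a(e^{L_jH(p)}-\eps/2)\ge e^{a+L_jH(p)-\eps}$, where we used $H(p)\ge0$. Thus $S^-_j$ is a lower scheme. Successive conditioning and Lemma~\ref{le:scheme} with $S_j^+=S(L_j)$ give, for $\xi'=\xi+\Delta_0$,
\[
 E^P\big[e^{v_0(\xi'+\zeta)}\big]\ge\exp\big(S_1^-\cdots S_n^-v_0(\xi')\big)\ge e^{v(T,\xi)-3}.
\]
The event $B$ contributes at most half of this expectation. Indeed, $v_0(\xi')\le v_0(\xi'+\zeta)\le v_0(\xi')+N$ and $E^P[e^N\mathbf 1_B]\le1/2$. On $B^c$ we have $\xi+\hat Y\ge\xi'+\zeta$, and the claim follows.
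\end{proof}

Conversely, for any strategy there is one model in which both bounds are essentially reversed.

\begin{lemma}\label{le:upper}
Let $\pi\in\cA$, $v_0\in\cV$, $\xi\in\R$ and $r\in[0,G(0)]$. There is $P\in\fP$ such that
\[
 E^P\big[e^{v_0(\xi+Y^\pi_T)}\big]\le e^{v(T,\xi+\Delta)+6},\qquad P[Y^\pi_T\le rT+3\ell]\ge\tfrac12e^{-TI(r)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: An upper scheme.} For $p\in[0,1]$, let $\cM_j(p)$ be the set of probability measures $\nu$ on $\R$ with
\[
 \int e^{pz}\nu(dz)\le e^{L_jH(p)},\qquad\int_{|z|>R}e^{|z|}\nu(dz)\le\eps/2 .
\]
It contains the point mass at zero. For $w\in\cV$, set
\[
 S_{j,p}w(\xi)=\sup_{\nu\in\cM_j(p)}\log\int e^{w(\xi+z)}\nu(dz),\qquad S^+_jw=\inf_{p\in[0,1]}S_{j,p}w .
\]
These functions belong to $\cV$. If $w(\xi+z)\le a+pz$ for $|z|\le R$, then $w(\xi+z)\le a+|z|$ for all $z$. The integral is then at most $e^a(e^{L_jH(p)}+\eps/2)$, so $S_j^+$ is an upper scheme. Let $w_j=S_{j+1}^+\cdots S_n^+v_0$. On each interval of the grid $\eps\mathbb Z$, choose a value of $p$ that is $\eps$-optimal at the right endpoint. This defines step functions $p_j:\R\to[0,1]$ with
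\begin{equation}\label{eq:sel}
 S_{j,p_j(\xi')}w_j(\xi')\le w_{j-1}(\xi')+2\eps,\qquad\xi'\in\R .
\end{equation}

\emph{Step 2: The model.} Write $Y=Y^\pi$, take $\theta$ from Lemma~\ref{le:down} and let
\[
 \tau=\min\{j:\ Y_{t_j}>G(0)t_j+2\ell\}\wedge n\ \ge1 .
\]
We construct $P$ by concatenating L\'evy laws. On the blocks $j\le\tau$, and after $T$, we use the triplet $\theta$. On a block $j>\tau$ we use $\theta_p$ with $p=p_j(\xi+Y_{t_{j-1}})$. At each stage, $Y_{t_{j-1}}$ denotes an $\cF_{t_{j-1}}$-measurable version under the law constructed so far, and only countably many triplets occur. Hence $P$ is well defined and $P\in\fP$. It coincides with $P^\theta$ up to time $t_\tau$. Since $\tau=n$ on the event in Lemma~\ref{le:down}, the second assertion follows.

\emph{Step 3: The gain.} Let $D_j=Y_{t_j}-Y_{t_{j-1}}$. On $\{j>\tau\}$, the conditional law of $D_j$ given $\cF_{t_{j-1}}$ belongs to $\cM_j(p_j(\xi+Y_{t_{j-1}}))$, by~\eqref{eq:super} and~\eqref{eq:tail}. Thus~\eqref{eq:sel} yields
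\[
 E^P\big[e^{v_0(\xi+Y_T)}\big]\le e^2\,E^P\big[e^{w_\tau(\xi+Y_{t_\tau})}\big].
\]
By the definition of $\tau$, we have $Y_{t_\tau}\le G(0)t_\tau+2\ell+R+(D_\tau-R)^+$. Lemma~\ref{le:scheme} with $S_j^-=S(L_j)$, followed by Lemma~\ref{le:HJ}(i), shows that
\begin{align*}
 w_\tau(\xi+Y_{t_\tau})&\le v\big(T-t_\tau,\ \xi+\Delta+G(0)t_\tau\big)+3+(D_\tau-R)^+\\
 &\le v(T,\xi+\Delta)+3+(D_\tau-R)^+ .
\end{align*}
Finally, $E^P[e^{(D_\tau-R)^+}]\le1+\sum_jE^P[e^{|D_j|}\mathbf 1_{\{|D_j|>R\}}]\le2$ by~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}(ii)]
A positive concave function $U$ on $(0,\infty)$ is nondecreasing, and $U(w)/w$ is nonincreasing. Hence $v_0=\log U(e^\cdot)$ belongs to $\cV$. Lemmas~\ref{le:lower} and~\ref{le:upper} give
\[
 v(T,\xi-\Delta)-4\le\log u_T(e^\xi)\le v(T,\xi+\Delta)+6,
\]
and $v(T,\cdot)$ is $1$-Lipschitz.
\end{proof}

\section{Proofs for General Utility}\label{se:gen}

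We fix a utility function $U$ and a level $K=e^k$, and write
\[
 \varphi(\xi)=U(e^\xi)-U(K),\qquad f(\xi)=U_K(e^\xi),\qquad v_0=\log f .
\]
In this notation, $\Lambda(\xi)=\max_re^{-TI(r)}\varphi^-(\xi+rT)$.

\begin{lemma}\label{le:split}
The function $v_0$ belongs to $\cV$ and has slope one on $(-\infty,k]$. For all $\xi\in\R$,
\begin{equation}\label{eq:split}
 f(\xi-1)-3\varphi^-(\xi-2)\le\varphi(\xi)\le f(\xi)-\varphi^-(\xi).
\end{equation}
\end{lemma}

\begin{proof}
The function $w\mapsto U(K+w)-U(K)$ is a concave majorant of $(U-U(K))^+$. Thus $U_K$ is finite, positive and concave, which implies $v_0\in\cV$. Let $s=\sup_{w>K}(U(w)-U(K))/w$. Then $U_K(w)\le sw$ for all $w$. As $U_K(w)/w$ is nonincreasing, equality holds for $w\le K$.

The upper bound in~\eqref{eq:split} is clear. If $\xi\ge k+1$, then $f(\xi-1)\le U(2e^{\xi-1})-U(K)\le\varphi(\xi)$. If $\xi<k+1$, concavity gives
\[
 f(\xi-1)\le U(2K)-U(K)\le2\big(U(K)-U(K/2)\big)\le2\varphi^-(\xi-2),
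\]
and moreover $\varphi(\xi)\ge-\varphi^-(\xi-2)$.
\end{proof}

The gain $\Gamma$ is positive, continuous and nondecreasing. It tends to zero as $\xi\to-\infty$, because $v(T,\xi)\le v_0(k)+\xi-k+TH(1)$. The loss $\Lambda$ is continuous, strictly decreasing on $(-\infty,k]$ and zero on $[k,\infty)$. Hence $\Gamma=\Lambda$ has a unique solution $\xi^*$, and $\xi^*<k$.

The estimates of Section~\ref{se:pos} contain multiplicative errors. The next lemma allows us to pay for them with initial capital, even though $U$ may be almost flat over long ranges. Recall that $\eta=T^{1/3}/(4C_1)$.

\begin{lemma}\label{le:ratio}
For all $\xi\in\R$, we have $(\Lambda/\Gamma)(\xi+2\ell)\le e^{-\eta}\,(\Lambda/\Gamma)(\xi)$.
\end{lemma}

\begin{proof}
If $\xi+\ell\le k-G(0)T$, then $\Gamma(\xi+\ell)\ge e^\eta\Gamma(\xi)$ by Lemma~\ref{le:HJ}(ii), and the claim follows by monotonicity.

Suppose that $\xi+\ell>k-G(0)T$, and let $s=\ell/T$. If $r\in[0,G(0)]$ is such that $\varphi^-(\xi+2\ell+rT)>0$, then $r+s<G(0)$. Using the convexity of $I$ and then $p=-q$, $q=s/(2C_1)$, in its definition, we find
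\[
 I(r)-I(r+s)\ge I(G(0)-s)\ge q\big(s-G(0)+G(-q)\big)\ge q(s-C_1q)=\eta/T .
\]
Therefore,
\[
 e^{-TI(r)}\varphi^-(\xi+2\ell+rT)\le e^{-\eta}e^{-TI(r+s)}\varphi^-\big(\xi+\ell+(r+s)T\big)\le e^{-\eta}\Lambda(\xi+\ell).
\]
Thus $\Lambda(\xi+2\ell)\le e^{-\eta}\Lambda(\xi+\ell)$, and we conclude again by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}(i)]
We first bound the universal strategy from below. Let $P\in\fP$, $\xi=\xi^*+2\ell$ and $J=\lfloor G(0)T\rfloor$. Splitting the range of $\hat Y\ge0$ into unit intervals and using Lemma~\ref{le:lower}, we have
\begin{align*}
 E^P[\varphi^-(\xi+1+\hat Y)]&\le\sum_{i=1}^{J}P[\hat Y\le i]\,\varphi^-(\xi+i)+\varphi^-(\xi+G(0)T)\\
 &\le(2J+1)\Lambda(\xi).
\end{align*}
Now~\eqref{eq:split} and Lemmas~\ref{le:lower} and~\ref{le:ratio} yield
\[
 E^P[\varphi(\xi+3+\hat Y)]\ge e^{-4}\Gamma(\xi)-3(2J+1)\Lambda(\xi)\ge\big(e^{-4}-CTe^{-\eta}\big)\Gamma(\xi)\ge0 .
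\]
This is the second inequality of the theorem, with the factor $\lambda=e^{2\ell+3+\Delta}$. The third one is trivial.

For the first inequality, let $\pi\in\cA$ and $\xi=\xi^*-2\ell$, and let $r$ attain the maximum in $\Lambda(\xi)$. Take $P$ from Lemma~\ref{le:upper}, applied at $\xi-\Delta$. As $\Delta\ge3\ell$, we obtain from~\eqref{eq:split} and Lemma~\ref{le:ratio} that
\[
 E^P[\varphi(\xi-\Delta+Y^\pi_T)]\le e^6\Gamma(\xi)-\tfrac12\Lambda(\xi)\le\big(e^6-\tfrac12e^\eta\big)\Gamma(\xi)\le0 .
\]
Thus $u_T(x^*/\lambda)\le U(K)$. Both conclusions remain valid if $\lambda$ is increased, and we choose $C_*$ such that $\lambda_T\ge\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
By~\eqref{eq:mart} with $q=1$ and Jensen's inequality, we have $U(x)\le u_T(x)\le U(xe^{M^2T})$. Hence $u_T(x)$ lies in the range of $U$. Let $K$ satisfy $U(K)<u_T(x)$ and let $x^*$ be the associated capital. The preceding proof shows that $u_T(x^*/\lambda)\le U(K)$, so that $x>x^*/\lambda$. It also shows that
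\[
 \inf_{P\in\fP}E^P[U(\lambda^2x\hW_T)]\ge\inf_{P\in\fP}E^P[U(\lambda x^*\hW_T)]\ge U(K).
\]
It remains to let $U(K)$ increase to $u_T(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:levy}(i)]
Denote the middle term by $\bar u_T(x)$. Clearly $u_T(x)\le\bar u_T(x)\le U(xe^{M^2T})$. As in the last proof, it suffices to show that $\bar u_T(x^*/\lambda)\le U(K)$ for every $K$. Let $\xi=\xi^*-2\ell$. We shall find $\theta\in\Theta$ such that $E^\theta[\varphi(\xi-3\ell+Y^\pi_T)]\le0$ for all $\pi\in\cA$.

If $\xi+G(0)T\le k$, take $\theta=\theta_0$. Then $E^\theta[Y^\pi_T]=E^\theta[\int_0^Tg_0^\theta(\pi_t)\,dt]\le G(0)T$, and the claim follows from Jensen's inequality for the concave function $\varphi$.

Otherwise, Lemma~\ref{le:HJ}(i) gives $\Gamma(\xi)\ge f(\xi+G(0)T)\ge f(k)$, and hence $\Lambda(\xi)\ge e^\eta f(k)$ by Lemma~\ref{le:ratio}. Let $r$ attain the maximum in $\Lambda(\xi)$ and take $\theta$ from Lemma~\ref{le:down}. For every $\pi$,
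\[
 E^\theta[\varphi^-(\xi-3\ell+Y^\pi_T)]\ge\tfrac12e^\eta f(k).
\]
On the other hand, $\varphi^+(k+s)\le(1+s^+)\varphi(k+1)\le e(1+s^+)f(k)$ by concavity. As $\xi<k$ and $E^\theta[(Y_T^\pi)^+]\le\log(1+E^\theta[W^\pi_T])\le CT$, we obtain
\[
 E^\theta[\varphi^+(\xi-3\ell+Y^\pi_T)]\le CTf(k)\le\tfrac12e^\eta f(k).\qedhere
\]
\end{proof}

\section{Proofs for the Counterexamples}\label{se:ex}

In the setting of Theorem~\ref{th:levy}(ii), the triplet with parameter $s$ has
\[
 g^s_p(y)=3y+3sy\big(1-3(1-p)y\big).
\]
For $p\le2/3$, the pair $s=1$, $y=1/(3(1-p))$ is a saddle point. For $p\ge2/3$, the pair $s=0$, $y=1$ is one. Hence $G(p)=1/(1-p)$ in the first case and $G(p)=3$ in the second, and Assumption~\ref{as} holds. On $[1/2,1]$, the Hamiltonian
\[
 H(p)=\min\Big(\frac p{1-p},\,3p\Big)
\]
is neither convex nor concave, and it satisfies
\begin{equation}\label{eq:Hex}
 4p-1\le H(p)\le4p-\tfrac23 .
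\end{equation}
Recall that $x=e^{-4T}$.

\begin{proof}[Proof of Theorem~\ref{th:levy}(ii)]
Here $v_0(\xi)\le\max(\xi,\xi/2)+\log2$. The function $w(t,\xi)=\max(\xi+4t,\,(\xi+4t)/2)+\log2-2t/3$ is a viscosity solution of $w_t=4w_\xi-2/3$ with slopes in $[1/2,1]$. By~\eqref{eq:Hex}, it is a supersolution of~\eqref{eq:HJ}. Thus $v(T,-4T)\le\log2-2T/3$, and Theorem~\ref{th:value}(ii) gives
\[
 u_T(e^{T/20}x)\le\exp\big(-\tfrac23T+\tfrac1{20}T+o(T)\big).
\]
Under the L\'evy law with parameter $s$, the strategy $y=1$ has expected utility
\[
 e^{(-1+3s)T}+e^{(-1/2-3s/4)T}\ge e^{-3T/5}.
\]
Since $-\frac23+\frac1{20}<-\frac35$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:levy}(iii)]
Now $v_0(\xi)=\min(\xi,\xi/2)$. By~\eqref{eq:Hex}, the function $v_0(\xi+4t)-t$ is a subsolution of~\eqref{eq:HJ}. Hence $u_T(x)\ge e^{-T-o(T)}$ by Theorem~\ref{th:value}(ii).

Let $W^*=\max_yW^y_T$, so that $W^*\le\exp(X_T^2/(2\langle X\rangle_T))$. Define $P\in\fP$ as follows. On $[0,T/2]$, use $s=1$ and write $X_{T/2}=(6+a)T$. The random variable $a$ has the density $\sqrt{T/(18\pi)}\,\exp(-(3+a)^2T/18)$. After time $T/2$, use $s=0$ if $a\le1/2$ and $s=1$ otherwise.

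If $a\le1/2$, then $X_T=(15/2+a)T$ and $\langle X\rangle_T=9T$. We use $U(w)\le w$ and the identity
\[
 -4+\frac{(15/2+a)^2}{18}-\frac{(3+a)^2}{18}=-\frac{11}8+\frac a2
\]
to see that this case contributes at most $Ce^{-9T/8}$ to $E^P[U(xW^*)]$.

If $a>1/2$, then $\langle X\rangle_T=18T$, and $X_T$ is conditionally normal with mean $(9+a)T$ and variance $9T$. We use $U(w)\le\sqrt w$ and
\[
 E^P\big[e^{X_T^2/(72T)}\,\big|\,a\big]=\sqrt{4/3}\;e^{(9+a)^2T/54},\qquad
 -2+\frac{(9+a)^2}{54}-\frac{(3+a)^2}{18}=-1-\frac{a^2}{27}.
\]
This case contributes at most $Ce^{-T-T/108}$.

As $U(\lambda w)\le\lambda U(w)$ for $\lambda\ge1$, we conclude that
\[
 E^P[U(e^{T/200}xW^*)]\le Ce^{-T-T/108+T/200},
\]
which is smaller than $u_T(x)$ for large $T$.
\end{proof}

\begin{remark}
The same example shows that Theorem~\ref{th:univ} has no counterpart for the other player: no model is nearly worst for all utilities. Suppose that $P_T\in\fP$ satisfies $\sup_\pi E^{P_T}[(W^\pi_T)^p]\le e^{TH(p)+o(T)}$ for both $p=1/2$ and $p=1$. H\"older's inequality then gives $E^{P_T}[(W_T^\pi)^{2/3}]\le e^{5T/3+o(T)}$ for all $\pi$. This contradicts~\eqref{eq:sub}, since $H(2/3)=2$.
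\end{remark}

\end{document}
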